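\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp budgets for locating the minimum of a Brownian bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many evaluations must be reserved to locate the arg-min of a Brownian bridge within $\delta$, if the search may abort with probability $q$ and any answer it gives may be wrong with conditional probability at most $p\le q$. As $\delta\to0$, the least budget is asymptotic to
$$\ln\frac{\ln(1/\delta)}{p}\,\Big(\sqrt{\ln(1/q)}+\sqrt{\ln(1/(\delta q))}\Big)^2$$
whenever $q\ge\delta^{1/8}$ or $\ln(1/q)=o(\ln(1/p))$. For all $p\le q\le1/4$ this formula is an asymptotic lower bound, and it is attained within a factor $4/3$.
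\end{abstract}

\section{Introduction and main result}

Suppose that a function is costly to evaluate, and that the number of evaluations must be fixed in advance. At the end we want either a short interval which can be trusted to contain the arg-min, or an admission that the search did not finish. We determine how large the budget must be when the function is a Brownian bridge, the setting of Wu and Starr \cite{WS}.

\subsection{Search with a budget and a certificate}

Regard the standard Brownian bridge $B$ as a function on the circle $\mathbb R/\mathbb Z$. Write $u$ for its arg-min and $m=B(u)$. A \emph{search with budget $n$} evaluates $B$ at no more than $n$ points, chosen adaptively and possibly at random. The point $0$ counts as evaluated, free of charge. Let $\mathcal F$ be the information held at the end.

The search returns either a red certificate, or a green certificate together with an arc $W$ of length at most $2\delta$ whose endpoints have been evaluated. We call it a \emph{$(\delta,p,q)$-search} if
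$$\PP(\text{red})\le q,\qquad\text{and}\qquad \PP(u\notin W\mid\mathcal F)\le p\ \text{ on the green event.}$$
Let $n(\delta,p,q)$ be the least budget of such a search.

The evaluated points cut the circle into closed arcs, called \emph{gaps}. The \emph{record} $y$ is the least value seen so far, and $\bar B$ is the linear interpolation of the values seen. For a gap $I=[s,t]$ put
$$h_I=t-s,\qquad x_I=\min\{B(s),B(t)\}-y,\qquad \sigma_I=|B(t)-B(s)|/\sqrt{h_I}.$$

\medskip\noindent
\underline{\bf Pseudo-code 1 : Cut and retire}\\
\underline{\sc Inputs:}\quad $\delta$, $p$, $n$, a small constant $\gamma$ and a large constant $A$.\\
\underline{\sc Start:}\quad Put $\lambda=\ln((n+1)/p)$. The only gap, $[0,1]$, is active.\\
\underline{\sc Loop:}
\begin{enumerate}
\item Retire every active gap with $2x_I^2\ge\lambda h_I$.
\item If the active gaps fit in an arc of length at most $2\delta$, return green and the shortest such arc.
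\item Take a longest active gap $I$. Call it \emph{steep} if $\sigma_I>\gamma A$. Otherwise call it \emph{low} if $x_I<A\sqrt{h_I}$, and \emph{high} if not. Put
$$k=2\ \text{ if $I$ is steep or low},\qquad k=\Big\lceil\frac{\lambda h_I}{2(1-\gamma)^2x_I^2}\Big\rceil\ \text{ if $I$ is high}.$$
\item If $k-1$ more evaluations would exceed the budget, return red. Otherwise use them to cut $I$ into $k$ equal active gaps.
\end{enumerate}

Throughout the paper,
$$N=\ln\frac1\delta,\quad L=\ln\frac1p,\quad Q=\ln\frac1q,\quad S=N+Q,\quad \ell=\ln\frac Np,\quad G=\big(\sqrt Q+\sqrt{S}\big)^2 .$$

\begin{theorem}\label{main}
As $\delta\to0$, uniformly in $0<p\le q\le1/4$,
$$1-o(1)\ \le\ \frac{n(\delta,p,q)}{\ell\,G}\ \le\ \frac43+o(1).$$
The ratio tends to $1$ uniformly in the range $q\ge\delta^{1/8}$. It also tends to $1$ if $Q/L\to0$.
\end{theorem}

The upper bounds come from Pseudo-code 1, followed by a second pass when $L$ is much larger than $S$. Dropping the certificate saves at most a constant factor.

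\begin{corollary}\label{plain}
Let $n_0(\delta,p)$ be the least budget with which one can output a point $U$ such that $\PP(\dist(u,U)>\delta)\le p$. As $\delta\to0$, uniformly in $0<p\le1/16$,
$$1-o(1)\ \le\ \frac{n_0(\delta,p)}{\ell\,(N+L)}\ \le\ \frac{16}3+o(1).$$
The ratio tends to $1$ if $L/N\to0$.
\end{corollary}

The bisection method of \cite{WS} uses $O(N^3p^{-2}\ln(N/p))$ evaluations to bring the probabilities of aborting and of erring below $p$. For fixed $p$, the optimal budget is $(1+o(1))N\ln N$. For $p=q=\delta^{1/8}$, Theorem \ref{main} gives $(\frac14+o(1))N^2$. This is twice the budget for the same $p$ with $q=1/4$, so rare, difficult paths affect the leading constant.

The closest other results concern the minimum \emph{value}. Calvin, Hefter and Herzwurm \cite{CHH} obtained every polynomial rate in mean; see \cite{C11} for a rate in probability. Grill, Valko and Munos \cite{GVM} reached accuracy $\varepsilon$, with conditional failure probability $\varepsilon$, using $O(\ln^2(1/\varepsilon))$ evaluations on average. Calvin \cite{C07} proved a lower bound of order $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$. These upper and lower bounds do not match. The arg-min has an extra difficulty, since two distant local minima must be told apart however close their values are.

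We borrow several ideas. Steering by the conditional chance of beating the record goes back to Kushner \cite{K}. Spacing points by the squared distance to the record appears in Odlyzko's search of a random walk \cite{O}. Counting gaps through an integral of the inverse squared height is used in \cite{CHH}. The rate function behind $G$ is that of the Bessel clock, due to Yor and Zani \cite{YZ}. Our main new tool is the supermartingale of Section \ref{sec:pot}, which carries that rate over to a search that does not know $m$.

For $0\le\kappa<1/2$ put $\nu=\frac12-\kappa$ and $\theta=\kappa(1-\kappa)/2$. Let $g_t$ be the centered normal density of variance $t$, let $\mathrm I_\nu$ be the modified Bessel function, and set
$$F(z)=\sqrt{2\pi z}\,e^{-z}\,\mathrm I_\nu(z),\qquad a_t(x)=x^{\nu+1/2}\,t^{-\nu-1}e^{-x^2/2t}.$$
When $\kappa=0$ we have $F(z)=1-e^{-2z}$. We rely on four classical facts; a general reference is \cite[Chapters XI and XII]{RY}.

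\begin{itemize}
\item {\bf Fact 1:} Given the evaluations so far, the gaps carry independent Brownian bridges. A bridge of duration $h$ whose ends lie $x$ and $x'$ above a straight line touches that line with probability $e^{-2xx'/h}$. Conditioned not to touch it, its height above the line is a Bessel bridge of index $1/2$, that is, of dimension $3$.

\item {\bf Fact 2:} If $Y$ is a Bessel process of index $\nu$ started at $0$, then $X(t)=(1-t)Y(t/(1-t))$ is the Bessel bridge from $0$ to $0$ on $[0,1]$. For $\nu=1/2$ it has the law of $B(u+\cdot)-m$, by the theorems of Vervaat \cite{V} and Williams \cite{W}.

\item {\bf Fact 3:} The Bessel transition density from $x>0$ to $x'$ is
$$(x'/x)^{\nu+1/2}\,g_t(x-x')\,F(xx'/t).$$
From $0$ to $x$ it is $c_\nu x^{\nu+1/2}a_t(x)$, for a constant $c_\nu$. From $x$, the process ever reaches $r<x$ with probability $(r/x)^{2\nu}$.

\item {\bf Fact 4:} Let $Y$ have index $1/2$ and start at $x>0$. In the clock $s=\int_0^t Y^{-2}$ it equals $x\exp(\beta_s+s/2)$ for a Brownian motion $\beta$ (Lamperti's representation). Weighting its law on $[0,t]$ by $(Y(t)/x)^{-\kappa}\exp(\theta\int_0^tY^{-2})$ gives the process of index $\nu$ \cite{Y}. In particular, with $z=xx'/t$,
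$$\EE\Big[\exp\Big(\theta\int_0^tY^{-2}\Big)\,\Big|\,Y(t)=x'\Big]=\frac{F(z)}{1-e^{-2z}}.$$
\end{itemize}

\section{A potential for the search}\label{sec:pot}

The quantity built here is used only in the analysis. Fix $\gamma\in(0,1/100)$ and $\kappa\in(0,1/4)$. The constant $A$, and positive constants $c,C$ which may change from line to line, depend only on $\gamma$ and $\kappa$. We assume that $\lambda$ is large and that $\lambda\le n$.

The standard expansion of $\mathrm I_\nu$ gives
\begin{equation}\label{hankel}
F(z)=1+\theta/z+O(z^{-2})\qquad(z\to\infty).
\end{equation}
Bessel's equation reads $(e^{2z}F')'=-2\theta e^{2z}F/z^2$, so $F'$ is eventually negative. Choose $z_0\ge1$ such that $F$ is decreasing and at least $1$ on $[z_0,\infty)$.

We note two properties of Pseudo-code 1. First, a gap next to the record is not retired, so the record is always attained at an endpoint of an active gap. Second, $2\le k\le\lambda$. Since a longest gap is always the one cut, all active lengths lie in $[h/\lambda,h]$, where $h$ is the largest of them.

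Take a level $v<y$ and a point $T$ in the interior of an active gap. For each active gap $I$, let $x,x'$ be the heights of its endpoints above $v$. If $T\notin I$, put $f_I=F(xx'/h_I)$. If $T\in I$, at distances $s,s'$ from those endpoints, put
\begin{equation}\label{touch}
f_I=\frac{a_s(x)\,a_{s'}(x')}{g_{h_I}(x-x')}
=\sqrt{2\pi h_I}\,\frac{(xx')^{\nu+1/2}}{(ss')^{\nu+1}}\exp\Big(-\frac{(xs'+x's)^2}{2h_Iss'}\Big).
\end{equation}
On the active gaps, let $R$ be an auxiliary process made of independent Bessel bridges of index $\nu$, equal to $B-v$ at the endpoints and to $0$ at $T$. Let
$$D=\min\Big\{\sqrt\delta,\ \inf\{R(t):t\text{ in an active gap},\ \dist(t,T)\ge\delta/2\}\Big\}.$$
With $\EE_R$ denoting the average over $R$, define
$$w(T,v)=\EE_R\big[(\sqrt\delta/D)^{1/2}\big]\prod_{I\text{ active}}f_I,\qquad \Phi=\iint w(T,v)\,dv\,dT .$$
One may think of $(T,v)$ as a guess for $(u,m)$. The factors $F$ will pay for cutting high gaps, and the factor containing $D$ will pay for near ties.

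\begin{lemma}\label{start}
The initial value of $\Phi$ is at most $C$.
\end{lemma}

\begin{proof}
The bridge $X$ of Fact 2 is symmetric in time. On $[\delta/2,1/2]$ it is at least $\frac12\inf_{[\delta/2,\infty)}Y$. Hence Fact 3 gives, for any fixed $\nu\in(0,1/2]$,
\begin{equation}\label{tie}
\PP\Big(\min_{[\delta/2,\,1-\delta/2]}X\le r\sqrt\delta\Big)\le2\,\EE\Big[\Big(\frac{2r\sqrt\delta}{Y(\delta/2)}\Big)^{2\nu}\Big]\le Cr^{2\nu}.
\end{equation}
At the start there is one gap, $x=x'=-v$, and $f_I=\sqrt{2\pi}\,a_T(x)a_{1-T}(x)$. This is the density of $X(1-T)$ times a constant independent of $T$. So integrating over $v$ turns $R(T+\cdot)$ into $X$. The lemma follows from \eqref{tie}, because $2\nu>1/2$.
\end{proof}

The next estimate does not depend on the number of active gaps.

\begin{lemma}\label{shallow}
Let $A$ be large enough. If all active gaps have length at most $h$, then the region $y-v>\gamma A\sqrt h$ contributes at most $\gamma\Phi$ to $\Phi$.
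\end{lemma}

\begin{proof}
Fix $T$ and write $\zeta=y-v$. We claim that $e^{\zeta^2/h}w(T,y-\zeta)$ is nonincreasing for $\zeta\ge\sqrt{z_0h}$.

In this range every argument of $F$ is at least $z_0$, so these factors decrease. For the gap containing $T$, the difference $x-x'$ is constant and $x,x'\ge\zeta$. Thus
$$\partial_\zeta\ln f_I=\Big(\nu+\frac12\Big)\Big(\frac1x+\frac1{x'}\Big)-\frac xs-\frac{x'}{s'}\le\frac2\zeta-\frac{4\zeta}h\le-\frac{2\zeta}h .$$
Finally, a Bessel bridge is stochastically increasing in its starting value, since two bridges with the same final value can be made to coalesce when they meet. By time reversal it is also increasing in its final value. So $\EE_R[(\sqrt\delta/D)^{1/2}]$ is nonincreasing in $\zeta$, and the claim holds.

The fraction in question is therefore at most
$\int_{\gamma A}^\infty e^{-r^2}dr\big/\int_{\sqrt{z_0}}^{\gamma A}e^{-r^2}dr$,
which tends to $0$ as $A\to\infty$.
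\end{proof}

Call the cut of a high gap $I$ \emph{good} if every new value lies within $\gamma x_I$ of the chord over $I$, and \emph{bad} otherwise. A good cut leaves the record unchanged. All its pieces have endpoint heights above $y$ in $[(1-\gamma)x_I,(1+2\gamma)x_I]$, and by the choice of $k$ they are all retired at the next Step 1. Let
$$H=\sum_{\text{good cuts so far}}h_I/x_I^2,$$
where $x_I$ is taken at the time of the cut.

\begin{lemma}\label{super}
Observed after each Step 1, the process $e^{(1-8\gamma)\theta H}\Phi$ is a supermartingale.
\end{lemma}

\begin{proof}
\emph{An evaluation preserves $\Phi$ in conditional mean.} Suppose that a point $r$ splits $I$ into $I'$ and $I''$, and fix $(T,v)$ with $T\ne r$. The height $\eta=B(r)-v$ has conditional density
$$g_{h_{I'}}(x-\eta)\,g_{h_{I''}}(\eta-x')/g_{h_I}(x-x').$$
The level $v$ stays in the domain of integration exactly when $\eta>0$. For such $\eta$, Fact 3 shows that this density times $f_{I'}f_{I''}$ equals $f_I$ times the density of $R(r)$. This holds whether or not $T\in I$. Given $R(r)=\eta$, the old auxiliary process has the law of the new one. So $w(T,v)$ is preserved in mean, and we integrate over $(T,v)$.

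\emph{Retiring a gap cannot increase $\Phi$.} The range of $T$ shrinks and $D$ can only grow. The factor removed is at least $1$, because its argument is at least $\lambda/2\ge z_0$.

\emph{Retiring the pieces of a good cut pays for the increase of $H$.} Let $\Phi^+$ and $\Phi^-$ be the potentials just before and just after these pieces are removed. Put $\tau=h_I/x_I^2$. If $y-v\le\gamma x_I$, their endpoint heights above $v$ are at most $(1+3\gamma)x_I$. By \eqref{hankel}, $\ln F(z)\ge(1-\gamma)\theta/z$ for $z\ge\lambda/2$. So for these $v$ the removed factors have product at least
$$\exp\Big(\frac{(1-\gamma)\theta\tau}{(1+3\gamma)^2}\Big)\ge e^{(1-7\gamma)\theta\tau}.$$
Now $I$ was a longest gap and $x_I\ge A\sqrt{h_I}$. By Lemma \ref{shallow}, these $v$ carry at least a fraction $1-\gamma$ of $\Phi^-$. By convexity,
$$\Phi^+\ge\big(\gamma+(1-\gamma)e^{(1-7\gamma)\theta\tau}\big)\Phi^-\ge e^{(1-8\gamma)\theta\tau}\,\Phi^-. \qedhere$$
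\end{proof}

\begin{lemma}\label{floor}
Suppose that the search reaches Step 3, that the longest active gap has length $h$, and that $\sigma_I\le2\sqrt n$ for all gaps. Then
$$\Phi\ge c\,n^{-1}\delta^\kappa\max\{1,\delta/h\}^{1/4-\kappa}.$$
\end{lemma}

\begin{proof}
Let $v_*$ be the largest level below $y$ at which $xx'/h_I\ge z_0$ for all active gaps. Then $0<y-v_*\le\sqrt{z_0h}$, and equality $xx'/h_I=z_0$ holds for some active gap $I$. Let $b$ be its length and $x\le x'$ its endpoint heights above $v_*$. From $xx'=z_0b$ and $x'-x\le2\sqrt{nb}$ we get
$$c\sqrt{b/n}\le x\le\sqrt{z_0b}.$$

Put $\rho=bx/x'=x^2/z_0$. Restrict the integral to $v\in[v_*-x,v_*]$, and to $T\in I$ at a distance between $\rho/4$ and $\rho/2$ from the lower endpoint. The exponent in \eqref{touch} is then at least $-36z_0$, so $f_I\ge c\rho^{-\nu-1}$. All other factors $f$ are at least $1$. Since $b\ge h/\lambda$, the integral of their product over this region is at least
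$$c\,x\rho^{-\nu}\ge c\,x^{2\kappa}\ge c\,\big(h/(\lambda n)\big)^\kappa .$$

In this region we also have $D\le C\sqrt{\lambda h}$. This is clear if $h>\delta/2$. Otherwise, as Step 2 did not stop the search, some active gap contains a point farther than $\delta$ from $T$. Its endpoints are at distance at least $\delta/2$ from $T$. It was not retired, so at its lower endpoint $R\le\sqrt{\lambda h/2}+2\sqrt{z_0h}$.

Hence $(\sqrt\delta/D)^{1/2}\ge c\lambda^{-1/4}\max\{1,\delta/h\}^{1/4}$. Multiply the two bounds and use $\lambda^{1/4+\kappa}n^\kappa\le n$.
\end{proof}

\section{Proofs}

Below, $o(\cdot)$ refers to $\delta\to0$ with $\gamma\in(0,1/100)$ and $\kappa$ fixed, uniformly in the stated range of $p\le q\le1/4$. Put
$$G_\kappa=\frac{Q+\kappa N}{2\theta}=\frac Q\kappa+\frac S{1-\kappa},\qquad n_\kappa=\lceil(1+20\gamma)\,\ell\,G_\kappa\rceil .$$
We have $S\le G_\kappa\le CS$ and $\ln S\le\ln N+L/N$. So for $n=n_\kappa$ and small $\delta$,
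$$\ell\le\lambda=(1+o(1))\ell,\qquad n\ge\lambda S.$$
We will also use the identity
\begin{equation}\label{affine}
\int_s^t\frac{dr}{\phi(r)^2}=\frac{t-s}{\phi(s)\phi(t)}\qquad\text{for affine }\phi>0.
\end{equation}

\subsection{Counting the cuts}

\begin{lemma}\label{upper}
Let $\kappa\in(0,1/4)$ and let $A$ be large enough. For small $\delta$ and $L\le S^2$, Pseudo-code 1 with $n=n_\kappa$ is a $(\delta,p,q)$-search.
\end{lemma}

\begin{proof}
The record never increases, and retired gaps receive no further evaluations. By Fact 1, given $\mathcal F$, each retired gap reaches the final record with probability at most $e^{-\lambda}$. There are at most $n+1$ gaps, so a green answer is wrong with conditional probability at most $p$. To bound $\PP(\text{red})$ we count the evaluations spent on each kind of cut.

\emph{Steep cuts.} Center and scale the $i$th observed value by its conditional mean and standard deviation, and call the result $Z_i$. Padding the sequence if the search stops early, we get independent standard normals $Z_1,\dots,Z_n$. Outside probability $e^{-n/2}$ we have $\sum Z_i^2\le4n$, and we assume this.

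When one evaluation splits $I$ into $I'$ and $I''$, a direct computation gives
$$\sigma_{I'}^2+\sigma_{I''}^2=\sigma_I^2+Z_i^2.$$
In particular $\sigma_I\le2\sqrt n$ at all times. Put $\alpha=\gamma A/3$ and $\Psi=\sum_I(\sigma_I^2-\alpha^2)_+$, summed over all gaps. Any evaluation raises $\Psi$ by at most $Z_i^2$.

A steep cut raises $\Psi$ by at most $2Z_i^2-\alpha^2$. This is immediate if $|Z_i|>\alpha$. If $|Z_i|\le\alpha$, both new values of $\sigma$, namely $|\sigma_I\pm Z_i|/\sqrt2$, exceed $\alpha$, and the change is exactly $Z_i^2-\alpha^2$. Since $\Psi$ starts at $0$ and stays nonnegative, there are at most $8n/\alpha^2\le\gamma n$ steep cuts.

\emph{Good cuts.} By Lemmas \ref{start} and \ref{super} and the maximal inequality, outside probability $q/2$ we have $e^{(1-8\gamma)\theta H}\Phi\le C/q$ throughout. Assume this as well, and suppose that the search ends in red. Lemma \ref{floor} applies to the final state, and $\ln n=o(S)$ because $L\le S^2$. Therefore
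\begin{equation}\label{key}
(1-8\gamma)\theta H+\Big(\frac14-\kappa\Big)\ln\max\Big\{1,\frac\delta h\Big\}\le Q+\kappa N+o(S).
\end{equation}
So the number of evaluations spent on good cuts is at most
$$\frac{\lambda H}{2(1-\gamma)^2}\le\frac{(1+o(1))\,\ell\,G_\kappa}{(1-\gamma)^2(1-8\gamma)}.$$
Inequality \eqref{key} also shows that every gap which was cut had length at least $e^{-CS}$.

\emph{Low cuts.} Call a low cut a \emph{success} if the new value is at most $y-2A\sqrt{h_I}$. The new value has conditional mean at most $y+2A\sqrt{h_I}$ and standard deviation $\sqrt{h_I}/2$. So each low cut is a success with conditional probability at least $\PP(Z_1\le-8A)$, a positive constant.

There is at most one success with $h_I$ in a given range $(2^{-i-1},2^{-i}]$. Indeed, after it every remaining gap in that range lies at least $2A\sqrt{h_I}\ge A2^{-i/2}$ above the record at both ends, so it can never be low. Every gap created from then on has length at most $2^{-i-1}$.

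Hence there were at most $CS=o(n)$ successes. By comparison with a binomial variable, the probability of more than $\gamma n$ low cuts with so few successes is at most $e^{-cn}$.

\emph{Bad cuts.} By Fact 1, a high cut is bad with conditional probability at most $2e^{-2\gamma^2A^2}$, which is at most $e^{-3/\gamma}$ for large $A$. If the cut uses $d\le\lambda$ evaluations, convexity gives
$$\EE\Big[\exp\Big(\frac{3d}{\gamma\lambda}\mathbf 1_{\rm bad}\Big)\,\Big|\,\text{past}\Big]\le1+\frac d\lambda\le e^{d/\lambda}.$$
Let $V$ and $V_{\rm bad}$ count the evaluations spent on high cuts and on bad cuts. Then $\exp((3V_{\rm bad}/\gamma-V)/\lambda)$ is a supermartingale, and $V\le n$. Thus
$$\PP(V_{\rm bad}>\gamma n)\le e^{-2n/\lambda}\le e^{-2S}.$$

The exceptional events have total probability at most $q/2+o(q)\le q$. A red ending requires more than $n-\lambda$ evaluations to have been made. Outside the exceptional events it would therefore imply
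$$n-\lambda\le3\gamma n+\frac{(1+o(1))\,\ell\,G_\kappa}{(1-\gamma)^2(1-8\gamma)}.$$
This gives $(1-13\gamma-o(1))n\le\ell G_\kappa$, which is false because $(1-13\gamma)(1+20\gamma)>1$.
\end{proof}

\subsection{A second pass for very small $p$}

When $L$ is much larger than $S$, we can afford to find the minimum first and certify it afterwards. This allows every $\kappa<1/2$.

\medskip\noindent
\underline{\bf Pseudo-code 2 : Two passes}\\
\underline{\sc Inputs:}\quad $\delta,p,q,n,\gamma$. Put $\lambda=\ln((n+1)/p)$.\\
\underline{\sc First pass:}\quad Run the search of Lemma \ref{upper}, taking $\kappa=1/8$ there, with parameters $(\delta_1,p_1,q_1)=(e^{-10S},e^{-2S/\gamma^2},q/4)$. If it is red, return red. Otherwise freeze $y$ and $\bar B$, let $U$ be the position of the record, and put $W=[U-\delta,U+\delta]$.\\
\underline{\sc Second pass:}\quad Divide $W^c$ into the fewest arcs on which $\int(\bar B-y)^{-2}\le2(1-\gamma)^2/\lambda$. If the budget allows, evaluate $B$ at all their endpoints.\\
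\underline{\sc Output:}\quad Return green and $W$ if the budget sufficed and every new value satisfies $B-y\ge(1-\gamma)(\bar B-y)$. Otherwise return red.

\begin{lemma}\label{second}
Let $\kappa\in(0,1/2)$. There is $K=K(\gamma)$ such that, for small $\delta$ and $L\ge KS$, Pseudo-code 2 with $n=n_\kappa$ is a $(\delta,p,q)$-search.
\end{lemma}

\begin{proof}
On the green event, \eqref{affine} and Fact 1 show that each final gap outside $W$ reaches $y$ with conditional probability at most $e^{-\lambda}$. So the certificate is valid.

The first pass has a budget $n_1\le CS^2$, which is at most $\gamma\ell G_\kappa$ if $K$ is large. Suppose that it is green. Then $W^c$ is covered by its retired gaps, and these satisfy $x_I^2/h_I\ge S/\gamma^2$. Outside probability $O(S^2e^{-2S})=o(q)$, the following hold.
\begin{itemize}
\item On every retired gap, $|B-\bar B|\le\gamma(\bar B-y)$. This is Fact 1 and a union bound.
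\item Within distance $2\delta_1$ of $u$, we have $B-m\le e^{-4S}$. This is Fact 2 and Doob's inequality for $Y^2$.
\item At distance at least $\delta/2$ from $u$, we have $B-m\ge e^{-3S}$. This is \eqref{tie} with $\nu=1/2$.
\end{itemize}
By the first item, all new values pass the check, and $u$ lies in an active gap. So $\dist(u,U)\le2\delta_1$. The three items together give, on $W^c$,
$$(1+\gamma)(\bar B-y)\ge B-y\ge(1-e^{-S})(B-m).$$
By Fact 2, with $Y$ of index $1/2$,
$$\int_{W^c}(B-m)^{-2}\le\Lambda:=\int_{\delta/2}^{2/\delta}Y^{-2}.$$
Fact 4 and Jensen's inequality give $\EE[e^{\theta\Lambda}\mid Y(\delta/2)=x]\le(1+6/(\delta x^2))^{\kappa/2}$. Hence $\EE e^{\theta\Lambda}\le C\delta^{-\kappa}$, and $\Lambda\le2G_\kappa+C$ outside probability $q/4$. The number of evaluations needed is then at most
$$n_1+2+(1+o(1))\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\ell\,G_\kappa\le n_\kappa .$$
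Altogether $\PP(\text{red})\le q/2+o(q)\le q$.
\end{proof}

\subsection{The lower bound}

Put
$$\varepsilon=\sqrt{\frac{\delta}{\gamma Q}},\qquad J=\int_0^1\frac{dt}{(B(t)-m+\varepsilon)^2},\qquad M=(1-6\gamma)N .$$
We first bound from below the chance that $J$ is large. We then show that a green certificate obtained on a small budget makes this unlikely.

\begin{lemma}\label{tube}
Uniformly in $0<j\le8S$,
$$\PP\big(J>(1-\gamma)j\big)\ge(1-o(1))\exp\Big(-\frac{(j-2M)^2}{8j}-\frac{5j}{\gamma^2N^2}\Big).$$
\end{lemma}

\begin{proof}
By Fact 2, with $Y$ of index $1/2$,
$$J=\int_0^\infty\frac{dr}{(Y(r)+\varepsilon(1+r))^2}.$$
Let $r_0$ be the first time that $Y$ hits $b=\varepsilon\delta^{-2\gamma}$. Since $\EE r_0=b^2/3\to0$, we have $r_0\le1$ with probability $1-o(1)$. By Fact 4, after $r_0$ we may write $Y=be^{\xi_s}$ in the clock $s=\int_{r_0}^rY^{-2}$, where $\xi_s=\beta_s+s/2$ is independent of $r_0$.

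Consider the event that $|\xi_s-Ms/j|\le\gamma N/2$ for all $s\le j$. By the Cameron--Martin formula and symmetry, its probability is at least
$$e^{-(j-2M)^2/(8j)}\;\PP\Big(\max_{[0,j]}|\beta|\le\gamma N/2\Big).$$
The last factor is at least $e^{-\pi^2j/(2\gamma^2N^2)}$, by optional stopping of the martingale $e^{\pi^2s/(2\gamma^2N^2)}\cos(\pi\beta_s/(\gamma N))$.

Suppose that this event occurs and $r_0\le1$. At each clock time $s\le j$ we have $\varepsilon\delta^{-\gamma}\le Y\le b\,\delta^{5\gamma-1}$. No value since $r_0$ exceeds $\delta^{-\gamma}$ times the current one, so the real time satisfies $r\le1+j\delta^{-2\gamma}Y^2$. Consequently
$$\frac{\varepsilon(1+r)}{Y}\le2\delta^\gamma+\frac{j\,\delta^\gamma}{\gamma Q}=o(1),$$
and $J\ge(1-o(1))j$.
\end{proof}

\begin{lemma}\label{lower}
For small $\delta$, every $(\delta,p,q)$-search has budget $n\ge(1-O(\sqrt\gamma))\,\ell\,G$, with an absolute implied constant.
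\end{lemma}

\begin{proof}
We may assume that $n\le\ell G\le4\ell S$. Condition on $\mathcal F$ and on a green ending. Put $v=y-\varepsilon$, and for each gap let
$$\tau_I=\int_I(\bar B-v)^{-2},\qquad J_I=\int_I(B-v)^{-2}.$$
By \eqref{affine} and Fact 1, $B$ reaches $v$ on $I$ with probability $e^{-2/\tau_I}$.

The gaps inside $W$ have $\sum\tau_I\le2\delta/\varepsilon^2=2\gamma Q$. Since $1-e^{-2/\tau}\ge e^{-\tau/2}$, the path stays above $v$ on $W$ with probability at least $e^{-\gamma Q}\ge p^\gamma$. Let $\mathcal E$ be the event that it stays above $v$ outside $W$. The two events are independent. If the first occurs and $\mathcal E$ fails, then $u\notin W$. So
$$\PP(\mathcal E^c\mid\mathcal F)\le p^{1-\gamma}\le1/2 .$$

Write $\sum'$ for sums over the gaps outside $W$. For these gaps,
\begin{equation}\label{each}
e^{-2/\tau_I}\le p^{1-\gamma},\qquad {\sum}'e^{-2/\tau_I}\le-\ln\PP(\mathcal E\mid\mathcal F)\le2p^{1-\gamma}.
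\end{equation}
Thus all of them have $\tau_I<3$, and all but at most $2N^{1-\gamma}$ of them have $\tau_I\le2/((1-\gamma)\ell)$. It follows that
\begin{equation}\label{clock}
{\sum}'\tau_I\le\frac{2n}{(1-\gamma)\ell}+o(S).
\end{equation}
On $\mathcal E$ we have $J\le2\gamma Q+\sum'J_I$, because $m\le y$. Set
$$j_*=\frac{2n}{(1-\gamma)^3\ell}+3\gamma S .$$
As $S\le G$, it suffices to prove that $j_*\ge2(1-O(\sqrt\gamma))G$.

\emph{Case 1: $Q\le\gamma N$.} Facts 1 and 4, with $\kappa=1/4$, and Jensen's inequality give
$$\EE[J_I\mid\mathcal F,\mathcal E]\le\frac1\theta\ln\frac{F(1/\tau_I)}{1-e^{-2/\tau_I}} .$$
The right side is bounded for $\tau_I<3$, and by \eqref{hankel} it is asymptotic to $\tau_I$ as $\tau_I\to0$. So $\EE[\sum'J_I\mid\mathcal F,\mathcal E]$ also obeys the bound \eqref{clock}. Markov's inequality gives $\PP(J\le j_*\mid\mathcal F,\mathcal E)\ge\gamma$. Unconditionally, then, $\PP(J\le j_*)\ge3\gamma/8$.

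Lemma \ref{tube} with $j=2M$ shows that $J>2(1-7\gamma)N$ with probability tending to $1$. Hence $j_*\ge2(1-7\gamma)N$. This is enough, since $G\le(1+3\sqrt\gamma)N$ in this case.

\emph{Case 2: $Q>\gamma N$.} Now $L\ge Q\ge\gamma S/2$, so $\ln(n+1)=o(L)$. For a gap outside $W$, let $\mu_I=\min_I(B-v)/(\bar B-v)$. Fact 1 and \eqref{each} give
$$\PP(\mu_I\le1-r\mid\mathcal F)=e^{-2r^2/\tau_I}\le p^{(1-\gamma)r^2}\qquad(r>0).$$
Let $d=\lceil2/\gamma^2\rceil$. The conditional probability that some $\mu_I\le\gamma$, or that at least $d$ gaps have $\mu_I\le1-\gamma$, is at most
$$(n+1)p^{(1-\gamma)^3}+\big((n+1)p^{(1-\gamma)\gamma^2}\big)^d\le p^{1-4\gamma}.$$
If neither happens, then $\mathcal E$ holds, and $J_I\le\tau_I/\mu_I^2$ gives
$${\sum}'J_I\le(1-\gamma)^{-2}{\sum}'\tau_I+3d/\gamma^2 .$$
Then $J\le j_*$ by \eqref{clock}. Allowing for a red ending, we find
$$\PP(J>j_*)\le q+p^{1-4\gamma}\le2q^{1-4\gamma}.$$

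Now take $j=2(1-6\gamma)G$ in Lemma \ref{tube}. The identity $(G-N)^2=4QG$ gives $(j-2M)^2/(8j)=(1-6\gamma)Q$. Also $j/N^2=o(Q)$. Thus, for small $\delta$,
$$\PP\big(J>2(1-7\gamma)G\big)\ge q^{1-5\gamma}>2q^{1-4\gamma}.$$
Hence $j_*\ge2(1-7\gamma)G$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound is Lemma \ref{lower}, since $\gamma$ is arbitrary.

For the upper bounds we optimize over $\kappa$ in Lemmas \ref{upper} and \ref{second}. This preserves uniformity, because for each $\gamma$ a fixed finite set of values of $\kappa$ comes within a factor $1+2\gamma$ of the infimum of $G_\kappa$, whatever $Q$ and $S$ are. Indeed, $G_\gamma\le G_\kappa/(1-\gamma)$ for $\kappa\le\gamma$, and a fine net handles larger $\kappa$.

The minimum of $G_\kappa$ is $G$, attained at $\kappa_*=\sqrt Q/(\sqrt Q+\sqrt S)<1/2$. So Lemma \ref{second} gives $n(\delta,p,q)\le(1+o(1))\ell G$ whenever $L/S\to\infty$. This covers $L>S^2$. It also covers $Q/L\to0$ with $Q>N/8$, since then $S\le9Q$.

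For $L\le S^2$ we use Lemma \ref{upper}. If $Q\le N/8$, that is, $q\ge\delta^{1/8}$, then $\kappa_*\le1/4$, and the infimum over $\kappa<1/4$ is again $G$. In every case this infimum is at most $G_{1/4}=\frac43(N+4Q)\le\frac43G$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{plain}]
For the upper bounds, output the midpoint of $W$ from a $(\delta,p/2,p/2)$-search, or any point if it is red. We have $G\le4S$ always, and $G\sim N$ if $L/N\to0$.

For the lower bound, put
$$L_0=\ln\frac1{16p},\qquad Q_0=\frac{L_0^2}{2L_0+N},\qquad q'=\frac{e^{-Q_0}}4,\qquad p'=\frac{e^{Q_0-L_0}}4 .$$
Then $p'\le q'\le1/4$ and $p'q'=p$. Given a search with output $U$, evaluate $B$ at $U\pm\delta$ and put $W=[U-\delta,U+\delta]$. Return green exactly when $\PP(u\notin W\mid\mathcal F)\le p'$. By Markov's inequality this is a $(\delta,p',q')$-search.

Since $(\sqrt{Q_0}+\sqrt{N+Q_0})^2=2L_0+N$, Theorem \ref{main} shows that $n_0(\delta,p)+2$ is at least $1-o(1)$ times
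$$(\ln N+L_0-Q_0)(2L_0+N)\ge(\ln N+L_0)(N+L_0)\sim\ell\,(N+L).\qedhere$$
\end{proof}

\section{Summary and outlook}

The budget is a product of two quantities. Certifying one unit of the clock $\int(B-m)^{-2}$ costs about $\ell/2$ evaluations. To abort with probability only $q$, a search must be ready for a clock of about $2G$.

We have not determined the leading constant when $q<\delta^{1/8}$ and $\ln(1/p)$ is comparable to $\ln(1/q)$. There we know only that it lies between $1$ and $4/3$. Pseudo-code 1 refines both of two nearly tied local minima, although only the higher one has to be ruled out. We conjecture that a better order of evaluation attains the constant $1$ everywhere. The exact constant in Corollary \ref{plain} also remains open when $\ln(1/p)$ is not $o(\ln(1/\delta))$.

\end{document}
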